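# SECOND-ORDER OPTIMALITY CONDITIONS FOR NON-LIPSCHITZ VECTOR PROBLEMS: AN ITERATED-LOGARITHM THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a second-order multiplier rule, in approximate Fritz John form, for vector problems on a Hilbert space with $m$ objectives, an inclusion constraint in $\mathbb R^l$ and a closed geometric constraint. Arbitrarily near a local efficient solution, a single Lagrangian has a second-order subjet whose gradient is small and whose quadratic part is almost nonnegative on a subspace of codimension at most $m+l-1$. No differentiability is assumed. It is enough that the increments of the data be $o\big(\|h\|\sqrt{\log\log(1/\|h\|)}\big)$ at each nearby point, so all locally Lipschitz data are covered. This growth condition is sharp in infinite dimensions: with $O$ in place of $o$, the rule fails for an unconstrained problem with two objectives on $\ell_2$.

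**Keywords:** non-Lipschitz vector problem, inclusion constraint, approximation, subjet, second-order optimality condition, iterated logarithm

## 1 Introduction

Equalities, inequalities and conic constraints can all be expressed by one inclusion $g(x)\in K$. We study the vector problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\in K,\quad x\in\Omega. \tag{P}$$

Here $X$ is a real Hilbert space, $f:X\to\mathbb R^m$ and $g:X\to\mathbb R^l$ are continuous, and the sets $K\subset\mathbb R^l$ and $\Omega\subset X$ are closed. Put $G=(f,g)$ and $d=m+l$. The Lagrangian is

$$\mathcal L_\lambda=\langle\lambda,G\rangle+\iota_\Omega,\qquad\lambda\in\mathbb R^d,$$

where $\iota_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere.

Tinh [1] used the approximations of [2] and the regularity condition of Dien [3] to obtain first-order conditions under inclusion constraints, with the aim of admitting non-Lipschitz objectives. His compactness assumption bounds the Dini derivatives of the objective, which is therefore still Lipschitz near the solution. Second-order conditions in terms of approximations appear in [2, 4, 5]. They require second-order approximations of the data, and the multiplier generally depends on the direction tested.

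For smooth scalar problems there is a second-order condition with one multiplier and no constraint qualification: the Hessian of some Lagrangian is nonnegative on a subspace whose codimension is at most the number of constraints. See Arutyunov [6], and see [7] for a sequential condition of this kind. We ask how much regularity this principle needs.

The obstacle is already present for Lipschitz data. Penalization gives a point $x$ at which

$$\mathcal L_\lambda(x+h)-\mathcal L_\lambda(x)\ge\langle p,h\rangle-\varepsilon\|h\|^2-M|G(x+h)-G(x)|^2. \tag{1}$$

At first order the last term is negligible, as in the scalarization of Lipschitz maps [8, Section 7.3]. At second order it is not. If $G$ is Fréchet differentiable at $x$, it reduces to a quadratic form of finite rank, but $x$ need not be such a point. The calculus of subjets [9–11], used for constrained problems in [12], requires no smoothness. However, its sum rule gives separate subjets of the summands at different points, and it fails in infinite-dimensional Hilbert space [10].

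We prove the rule, in approximate form and with one subjet of one Lagrangian, whenever

$$|G(x+h)-G(x)|=o\Big(\|h\|\sqrt{\log\log(1/\|h\|)}\Big)\quad\text{as }h\to0 \tag{2}$$

at every $x$ near the solution. No uniformity in $x$ is required. To our knowledge the result is new even for Lipschitz data. We also show that on $\ell_2$ the symbol $o$ cannot be replaced by $O$, even when the bound is uniform. We do not determine the threshold for finite-dimensional $X$.

Section 2 collects two known tools. Section 3 shows how to replace the increment of $G$ in (1) by a linear map taken from an approximation of $G$. Section 4 contains the optimality condition, and Section 5 proves sharpness.

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $B_X$ for the closed unit ball, and $\operatorname{clco}$ for the closed convex hull. The symbol $\partial$ denotes the Clarke generalized gradient, and $\Delta_xs(h)=s(x+h)-s(x)$.

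## 2 Preliminaries

Lower semicontinuous (l.s.c.) functions take values in $\mathbb R\cup\{+\infty\}$. If $\Phi(x)$ is finite, the *subjet* $J\Phi(x)$ is the set of pairs $(p,Q)$, with $p\in X$ and $Q$ bounded and self-adjoint, such that

$$\Delta_x\Phi(h)\ge\langle p,h\rangle+\tfrac12\langle Qh,h\rangle+o(\|h\|^2).$$

**Lemma 2.1** (Stegall [13]; see [14, Chapter 1]) *Let $S\subset X$ be closed and bounded. Let $\Phi$ be l.s.c., bounded below and not identically $+\infty$ on $S$. Then $\Phi-\langle q,\cdot\rangle$ attains its minimum over $S$ for some $q\in X$ of arbitrarily small norm.*

The next result is the approximate form of the Crandall–Ishii theorem on sums. We use it only in the range space $\mathbb R^d$.

**Lemma 2.2** [9–11] *Let $V_1,V_2$ be l.s.c. on $\mathbb R^d$, and let $V_1+V_2$ have a finite local minimum at $y_0$. For every $\varepsilon>0$ there are points $y_i$ and pairs $(\nu_i,H_i)\in JV_i(y_i)$, $i=1,2$, such that*

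$$|y_i-y_0|,\quad|V_i(y_i)-V_i(y_0)|,\quad|\nu_1+\nu_2|,\quad\|H_1+H_2\|\quad\text{are less than }\varepsilon.$$

Set

$$\kappa(t)=t\sqrt{\log\log(1/t)}\quad(0<t\le e^{-4}),\qquad\kappa(0)=0,$$

and continue $\kappa$ along its tangent line for $t\ge e^{-4}$. For $u=\log(1/t)\ge4$ one has $\kappa'(t)=\sqrt{\log u}-1/(2u\sqrt{\log u})$. Hence $\kappa$ is concave and $\kappa'\ge1$. The function $\Lambda(t)=\kappa(t)/t$ is nonincreasing and tends to $+\infty$ as $t\downarrow0$.

## 3 Approximation

The approximations used here may be unbounded, provided that their large elements are needed only at very small scales.

**Definition 3.1** *Let $s:X\to\mathbb R$ be continuous. A nonempty closed convex set $\mathcal A\subset X$ is a slow approximation of $s$ near $\bar x$ if, for each $x$ in a neighborhood of $\bar x$ and all small $h\ne0$, one can write*

$$\Delta_xs(h)=\langle a_x(h),h\rangle,\qquad a_x(h)\in\mathcal A,\qquad\|a_x(h)\|=o\big(\Lambda(\|h\|)\big).$$

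There are three basic cases.

(a) The whole space $X$ is a slow approximation exactly when $s$ satisfies (2) at every point near $\bar x$. One may take $a_x(h)=\Delta_xs(h)\,h/\|h\|^2$.

(b) If $s$ is Lipschitz on $B(\bar x,\rho)$, then $\operatorname{clco}\partial s(B(\bar x,\rho))$ is a slow approximation, by Lebourg's mean value theorem.

(c) Suppose that at each $x\in B(\bar x,\rho)$ there is a bounded approximation $A_s(x)$ in the sense of [4], that is, $\operatorname{dist}(\Delta_xs(h),\langle A_s(x),h\rangle)=o(\|h\|)$. Then $\operatorname{clco}A_s(B(\bar x,\rho))+\rho B_X$ is a slow approximation. The map $A_s$ need not be locally bounded or closed.

The following lemma is the main step. After a small perturbation of a minimization problem, the objective controls an arbitrarily large multiple of the squared error of a linear approximation of $s$.

**Lemma 3.1** *Let $\Phi$ be l.s.c. with a finite local minimum at $\bar x$, and let $\mathcal A$ be a slow approximation of $s$ near $\bar x$. For all $\varepsilon,b>0$ there exist $x,p\in X$, $\zeta\in\mathbb R$ and $a\in\mathcal A$ such that*

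$$\|x-\bar x\|<\varepsilon,\qquad\Phi(x)<\Phi(\bar x)+\varepsilon,\qquad\|p\|<\varepsilon,\qquad|\zeta|<\varepsilon, \tag{3}$$

*and, for all small $h$,*

$$\Delta_x\Phi(h)+\zeta\Delta_xs(h)\ge\langle p,h\rangle-\varepsilon\|h\|^2+b\big(\Delta_xs(h)-\langle a,h\rangle\big)^2.$$

*Proof.* We use an exponential barrier, as in Hopf's boundary lemma, at many successive scales. Each use gains a small multiple of a square. Convexity merges these squares into one.

We may assume that $\varepsilon\le1$ and that Definition 3.1 applies at every point of $\bar B(\bar x,\varepsilon)$. Put $N=\max\{1,2b/\varepsilon\}$. For a tuple $\xi=(x,p,\zeta,a,c)$ define

$$\Psi_\xi(h)=\Delta_x\Phi(h)+\zeta\Delta_xs(h)-\langle p,h\rangle+c\Big[\|h\|^2-N\big(\Delta_xs(h)-\langle a,h\rangle\big)^2\Big].$$

Call $\xi$ *admissible* if (3) holds, $a\in\mathcal A$, $0\le c<\varepsilon$, and $\Psi_\xi\ge0$ near $0$. The tuple $(\bar x,0,0,a,0)$ is admissible for every $a\in\mathcal A$. An admissible tuple with $c\ge\varepsilon/2$ would prove the lemma. Suppose there is none.

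**Step 1. A uniform growth bound.** Put $\eta=(32N)^{-1/2}$. Let $F_j$ be the set of points $x$ such that, whenever $0<\|h\|\le1/j$,

$$\Delta_xs(h)\in\big\{\langle a,h\rangle:\ a\in\mathcal A,\ \|a\|\le\eta\Lambda(\|h\|)\big\}. \tag{4}$$

For fixed $h$ the right side is compact, by weak compactness. So each $F_j$ is closed, and these sets cover $\bar B(\bar x,\varepsilon)$.

Let $\Gamma$ be the set of first components of admissible tuples. Baire's theorem, applied to the closure of $\Gamma$, gives an index $j$ and an open set $U$ with

$$\emptyset\ne U\cap\Gamma\subset F_j.$$

Fix an admissible $\xi_0=(x_0,p_0,\zeta_0,a_0,c_0)$ with $x_0\in U$.

**Step 2. The scales.** For a large integer $n$ put

$$L^2=\frac{\log n}{16N},\qquad\mu=\frac\varepsilon4e^{-8N(L^2+1)}=\frac{\varepsilon e^{-8N}}{4\sqrt n},\qquad R_k=n^{-2k-2}\quad(0\le k\le n).$$

Every requirement below that $n$ be large is independent of $k$. We may assume that $L\ge\max\{4,\|a_0\|\}$, that $R_0\le1/j$, and that $\Psi_{\xi_0}\ge0$ on $R_0B_X$. Also

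$$\Lambda(R_n)^2=\log\big((2n+2)\log n\big)\le2\log n,$$

so $\eta\Lambda(t)\le L$ for $t\ge R_n$. Since $\kappa$ is increasing,

$$|\Delta_xs(h)|\le Lt\qquad(x\in F_j,\ \|h\|\le t,\ R_n\le t\le R_0). \tag{5}$$

Put $\mathcal A_L=\mathcal A\cap LB_X$. We construct admissible tuples $\xi_k$, $0\le k\le n$, with

$$x_k\in U,\qquad a_k\in\mathcal A_L,\qquad c_k\ge2k\mu,\qquad\Psi_{\xi_k}\ge0\ \text{ on }R_kB_X, \tag{6}$$

and

$$\max\big\{\|x_{k+1}-x_k\|,\ \|p_{k+1}-p_k\|,\ |\zeta_{k+1}-\zeta_k|,\ \Phi(x_{k+1})-\Phi(x_k)\big\}\le5NL^2R_k. \tag{7}$$

The sum of the right sides of (7) tends to $0$ as $n\to\infty$. For large $n$, therefore, (7) preserves both (3) and the condition $x_k\in U$.

**Step 3. The barrier.** Suppose $\xi_k=\xi=(x,p,\zeta,a,c)$ has been constructed, with $k<n$. Write $R=R_k$ and $r=R/n$, and define

$$\theta(h)=\max_{a'\in\mathcal A_L}\Big(-\langle a',h\rangle-\frac r2\|a'\|^2\Big),\qquad w(h)=\Delta_xs(h)+\theta(h).$$

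The function $\theta$ is differentiable, and $-\nabla\theta(h)$ is the projection of $-h/r$ onto $\mathcal A_L$. Thus $\nabla\theta$ is Lipschitz with constant $1/r$.

We have $w(0)\le0$. If $r\le\|h\|\le R$, then (4) gives $w(h)\ge-L^2r/2$. If $\|h\|\le r$, then (5) gives $w(h)\ge-2Lr-L^2r/2$. Hence $w\ge-L^2r$ on $RB_X$.

Consider the increasing concave function

$$\beta(t)=-\frac{\varepsilon r^2}{32N}\exp\big(-8N(t/r+L^2)\big).$$

By Lemma 2.1 there is $q$, with $\|q\|\le R$ and $\|q\|R\le\beta(r)-\beta(0)$, such that

$$\Psi_\xi(h)+\beta(w(h))+\mu\|h\|^2-\langle q,h\rangle \tag{8}$$

attains its minimum over $RB_X$ at a point $\hat h$. Put $\hat w=w(\hat h)$. Comparison with $h=0$ gives

$$\Psi_\xi(\hat h)+\beta(\hat w)+\mu\|\hat h\|^2\le\beta(r).$$

Consequently $\hat w\le r$ and

$$\Psi_\xi(\hat h)+\mu\|\hat h\|^2\le\frac{\varepsilon r^2}{32N}. \tag{9}$$

In particular $\|\hat h\|^2\le e^{8N}\sqrt n\,r^2\le R^2/4$ for large $n$. The number

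$$\gamma=\frac\varepsilon4\exp\big(-8N(\hat w/r+L^2)\big)$$

lies in $[\mu,\varepsilon/4]$. Put

$$x'=x+\hat h,\qquad\hat a=-\nabla\theta(\hat h)\in\mathcal A_L,\qquad u=u(h)=\Delta_{x'}s(h)-\langle\hat a,h\rangle.$$

Then $w(\hat h+h)\le\hat w+u+\|h\|^2/(2r)$. Suppose that

$$\|h\|\le R/2,\qquad|u|\le r/(16N). \tag{10}$$

For $|t|\le1/2$ we have $1-e^{-t}\le t-t^2/4$ and $e^{-t}\le2$. With $t=8Nu/r$ these inequalities give

$$\beta(\hat w+u)-\beta(\hat w)\le\gamma ru-2N\gamma u^2,\qquad\beta'(\hat w+u)\le2\gamma r.$$

By monotonicity and concavity of $\beta$,

$$\beta(w(\hat h+h))-\beta(\hat w)\le\gamma ru-2N\gamma u^2+\gamma\|h\|^2.$$

Since $\hat h$ minimizes (8) and $\mu\le\gamma$, we obtain, under (10),

$$0\le\Psi_\xi(\hat h+h)-\Psi_\xi(\hat h)+\gamma ru+\langle2\mu\hat h-q,h\rangle+2\gamma\big(\|h\|^2-Nu^2\big). \tag{11}$$

**Step 4. Merging the squares.** Put $v=\Delta_xs(\hat h)-\langle a,\hat h\rangle$. Define $\xi'=(x',p',\zeta',a',c')$ by

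$$c'=c+2\gamma,\qquad a'=\frac{ca+2\gamma\hat a}{c'},\qquad\zeta'=\zeta-2cNv+\gamma r,$$

$$p'=p+q-2(c+\mu)\hat h-2cNv\,a+\gamma r\hat a.$$

Convexity of the square gives

$$c\big(\Delta_{x'}s(h)-\langle a,h\rangle\big)^2+2\gamma u^2\ge c'\big(\Delta_{x'}s(h)-\langle a',h\rangle\big)^2.$$

Expand the two squares in $\Psi_\xi(\hat h+h)$. The last inequality shows that the right side of (11) is at most $\Psi_{\xi'}(h)$. Thus $\Psi_{\xi'}(h)\ge0$ under (10). By continuity of $s$, this includes all small $h$.

By (5), $|v|\le2LR$. This yields the first three bounds in (7). The fourth follows from (9) and

$$\Phi(x')-\Phi(x)\le\Psi_\xi(\hat h)+R+LR+Nv^2.$$

Moreover $a'\in\mathcal A_L$ and $c+2\mu\le c'<\varepsilon$, because $c<\varepsilon/2$. Hence $\xi'$ is admissible, and $x'\in U\cap\Gamma\subset F_j$.

We may now apply (5) at $x'$. For $\|h\|\le R_{k+1}=r/n$ it gives $|u|\le2Lr/n\le r/(16N)$ when $n$ is large. So (10) holds on $R_{k+1}B_X$, and $\xi_{k+1}=\xi'$ satisfies (6).

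After $n$ steps, $c_n\ge2n\mu=\frac\varepsilon2e^{-8N}\sqrt n$. This exceeds $\varepsilon/2$ for large $n$, a contradiction. ∎

Suppose each component $G_i$ of $G:X\to\mathbb R^d$ has a slow approximation $\mathcal A_i$ near $\bar x$. Let $\mathcal A_G$ be the set of linear maps

$$Ah=(\langle a_1,h\rangle,\dots,\langle a_d,h\rangle),\qquad a_i\in\mathcal A_i.$$

We call $\mathcal A_G$ a slow approximation of $G$ near $\bar x$.

**Theorem 3.1** *Let $\Phi$ be l.s.c. with a finite local minimum at $\bar x$, and let $\mathcal A_G$ be a slow approximation of $G$ near $\bar x$. For all $\varepsilon,b>0$ there exist $x,p\in X$, $\zeta\in\mathbb R^d$ and $A\in\mathcal A_G$ such that (3) holds and, for all small $h$,*

$$\Delta_x\Phi(h)+\langle\zeta,\Delta_xG(h)\rangle\ge\langle p,h\rangle-\varepsilon\|h\|^2+b|\Delta_xG(h)-Ah|^2.$$

*Proof.* We use induction on $d$. The case $d=1$ is Lemma 3.1. Let $x',p',\zeta',A'$ be given by the statement for $G'=(G_1,\dots,G_{d-1})$ and $\varepsilon/2$, with $\varepsilon$ small. The l.s.c. function

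$$\Phi(x)+\langle\zeta',G'(x)\rangle-\langle p',x\rangle+\frac\varepsilon2\|x-x'\|^2-b\big|G'(x)-G'(x')-A'(x-x')\big|^2$$

has a local minimum at $x'$. Apply Lemma 3.1 to this function and to $G_d$, with the same $b$ and a tolerance $\varepsilon'<\varepsilon/2$.

Expand the squares about the resulting point $x$. Their quadratic parts become $\frac\varepsilon2\|h\|^2$ and $-b|\Delta_xG'(h)-A'h|^2$. The cross terms are linear in $h$ and $\Delta_xG'(h)$, with coefficients tending to $0$ as $\varepsilon'\to0$. Absorb them into $p$ and $\zeta$. All terms added to $\Phi$ are continuous, so $\Phi(x)\le\Phi(x')+o(1)$. Thus (3) holds for small $\varepsilon'$. ∎

## 4 Optimality condition

Let $\mathbb R^m$ be ordered by a closed convex cone $C$ with $C\ne-C$, and let $C'$ be its positive polar. A feasible point $\bar x$ is a *local efficient solution* of (P) if no feasible $x$ near $\bar x$ satisfies $f(\bar x)-f(x)\in C\setminus(-C)$.

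We first deduce a chain rule for quadratic outer functions.

**Proposition 4.1** *Let $\psi$ be l.s.c., and let $\pi$ be a quadratic polynomial on $\mathbb R^d$ with Hessian $H$. Assume that $\psi+\pi\circ G$ has a finite local minimum at $x_1$ and that $\mathcal A_G$ is a slow approximation of $G$ near $x_1$. For every $\varepsilon>0$ there exist $x,p,\lambda$ and $A\in\mathcal A_G$ such that $\|x-x_1\|$, $\|p\|$ and $|\lambda-\nabla\pi(G(x_1))|$ are less than $\varepsilon$, and*

$$\big(p,\,-A^*(H+\varepsilon H^2)A-\varepsilon I\big)\in J\big(\psi+\langle\lambda,G\rangle\big)(x).$$

*Proof.* Apply Theorem 3.1 to $\psi+\pi\circ G$, with $b=(\varepsilon^{-1}+\|H\|)/2$ and a sufficiently small tolerance not exceeding $\varepsilon/2$. Put $\lambda=\nabla\pi(G(x))+\zeta$ and $e=\Delta_xG(h)-Ah$. The conclusion follows by expanding $\pi$ at $G(x)$ and using

$$\langle H(Ah+e),Ah+e\rangle\le\langle(H+\varepsilon H^2)Ah,Ah\rangle+2b|e|^2.\qquad∎$$

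Set

$$Z=(f(\bar x)-C)\times K.$$

If $(\nu,H_0)\in J\iota_Z(y)$, then $\nu=(z^*,y^*)$, where $z^*\in C'$ and $y^*$ is a proximal normal to $K$. The matrix $H_0$ accounts for the curvature of $C$ and $K$.

**Theorem 4.1** *Let $\bar x$ be a local efficient solution of (P), and let $\mathcal A_G$ be a slow approximation of $G=(f,g)$ near $\bar x$. Such an approximation exists whenever (2) holds at every point near $\bar x$. For every $\varepsilon\in(0,1)$ there exist*

$$x\in\Omega,\quad y\in Z,\quad(\nu,H_0)\in J\iota_Z(y),\quad\lambda\in\mathbb R^d,\quad p\in X,\quad A\in\mathcal A_G$$

*and a symmetric matrix $H$ with the following properties.*

*(i) The quantities $\|x-\bar x\|$, $|y-G(\bar x)|$, $\|p\|$, $|\lambda-\nu|$ and $\|H-H_0\|$ are less than $\varepsilon$, and $1-\varepsilon<|\nu|\le1$.*

*(ii) $(p,Q)\in J\mathcal L_\lambda(x)$, where $Q=-A^*HA-\varepsilon I$.*

*(iii) $\langle Qh,h\rangle\ge-\varepsilon\|h\|^2$ on the closed subspace $\Pi=\{h:Ah\in\mathbb R\nu\}$. This subspace contains $\ker A$ and has codimension at most $m+l-1$.*

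*In addition, $\lambda-\nu$ can be taken in any prescribed nonempty open cone $\mathcal O\subset\mathbb R^d$.*

*Proof.* We shift the target set as in [15] and [1]. We then reduce to finite dimensions by partial minimization, as in [16].

Choose $\rho\in(0,\varepsilon)$ so that, on $S_0=\bar B(\bar x,\rho)$, the map $G$ is bounded, $\bar x$ is efficient, and Definition 3.1 applies. Take a unit vector $c\in C\setminus(-C)$. For small $\delta>0$ put

$$Z_\delta=Z-\delta(c,0),\qquad\Theta(y)=1-e^{-\operatorname{dist}(y,Z_\delta)}.$$

Since $\delta c+C\subset C\setminus(-C)$, efficiency implies that $G(\Omega\cap S_0)$ does not meet $Z_\delta$. Also $\Theta(G(\bar x))\le\delta$.

Choose $e\in\mathcal O$ with $|e|<\delta$ and $|\langle e,G\rangle|\le\delta$ on $S_0$. Put

$$\psi(x)=\iota_{\Omega\cap S_0}(x)+\langle e,G(x)\rangle+\frac\varepsilon4\|x-\bar x\|^2-\langle q,x-\bar x\rangle.$$

By Lemma 2.1 we can choose $\|q\|<\delta$ so that $\psi+\Theta\circ G$ attains its minimum at a point $x_0$. The minimum is at most $2\delta$, and

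$$\psi(x)+\Theta(G(x))\le3\delta\quad\Longrightarrow\quad\frac\varepsilon4\|x-\bar x\|^2+\Theta(G(x))\le5\delta. \tag{12}$$

For small $\delta$, all such points lie in $B(\bar x,\rho/2)$.

Let $V$ be the l.s.c. hull of $y\mapsto\inf\{\psi(x):G(x)=y\}$. It is bounded below. Since $\Theta$ is continuous, $V+\Theta$ attains the same minimum at $y_0=G(x_0)$. Take $\varepsilon_1\in(0,\delta/2)$ with

$$\varepsilon_1<\operatorname{dist}(y_0,Z_\delta),\qquad B(e,2\varepsilon_1)\subset\mathcal O.$$

Lemma 2.2, with tolerance $\varepsilon_1$, gives $(\nu_1,H_1)\in JV(y_1)$ and $(\nu,H_0)\in J\Theta(y_2)$. As $\Theta$ is 1-Lipschitz,

$$V(y_1)+\Theta(y_1)<3\delta,\qquad0<\Theta(y_2)\le6\delta.$$

*The subjet of $\Theta$.* Let $z$ be a point of $Z_\delta$ nearest to $y_2$, and put $y=z+\delta(c,0)\in Z$. For every $y'\in Z$ we have $\Theta(y_2+y'-y)\le\Theta(y_2)$. Hence $(\nu,H_0)\in J\iota_Z(y)$.

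The function $1-e^{-|\cdot-z|}$ majorizes $\Theta$, agrees with it at $y_2$, and is smooth there. Comparing derivatives gives

$$|\nu|=1-\Theta(y_2)\ge1-6\delta,\qquad\langle H_0\nu,\nu\rangle\le-|\nu|^3. \tag{13}$$

By (12) and continuity of $G$, the point $y$ tends to $G(\bar x)$ as $\delta\to0$.

*The subjet of $V$.* Put $H'=-H_1+\varepsilon_1I$ and

$$\pi(y')=-\langle\nu_1,y'-y_1\rangle+\tfrac12\langle H'(y'-y_1),y'-y_1\rangle.$$

On some ball $\bar B(y_1,\sigma)$,

$$V(y')+\pi(y')\ge V(y_1)+\frac{\varepsilon_1}4|y'-y_1|^2.$$

It follows that $\psi+\pi\circ G$ has infimum $V(y_1)$ on $S=\{x\in S_0:|G(x)-y_1|\le\sigma\}$. Along every minimizing sequence, $G\to y_1$ and $\psi\to V(y_1)$.

By Lemma 2.1, the function $\psi-\langle q',\cdot\rangle+\pi\circ G$ has a minimizer $x_1$ on $S$ for some arbitrarily small $q'$. For $q'$ small enough, (12) shows that $x_1$ is interior to $S$, and we also have $|\nabla\pi(G(x_1))-\nu|<2\varepsilon_1$.

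Apply Proposition 4.1 at $x_1$ with a sufficiently small tolerance $\varepsilon_2<\varepsilon/2$. Call the resulting data $x,p',\lambda',A$, and put

$$\lambda=\lambda'+e,\qquad H=H'+\varepsilon_2H'^2,\qquad p=p'+q+q'-\frac\varepsilon2(x-\bar x).$$

Then $|\lambda'-\nu|<2\varepsilon_1$, so $\lambda-\nu\in\mathcal O$. Also $\|H-H_0\|<3\varepsilon_1$. Removing the linear and quadratic terms in $x$ gives (ii). For small $\delta$, property (i) holds, and (13) gives $\langle H\nu,\nu\rangle\le0$. This proves (iii). ∎

As an application, take $C=\mathbb R^m_+$ and consider

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i\le k),\qquad g_i(x)=0\ \ (k<i\le l). \tag{P$'$}$$

Inactive constraints can be deleted, so we assume $g(\bar x)=0$.

**Corollary 4.1** *Let $f,g$ be locally Lipschitz, and let $\bar x$ be a local efficient solution of (P′). There exist $x_n\to\bar x$, unit vectors $\lambda_n\to\lambda$ whose first $m+k$ components are nonnegative, and*

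$$(p_n,Q_n)\in J\langle\lambda_n,G\rangle(x_n),\qquad a_{n,i}\in\operatorname{clco}\partial G_i(B(\bar x,1/n)),$$

*such that $p_n\to0$ and $\langle Q_nh,h\rangle\ge-\|h\|^2/n$ on a closed subspace that contains $\bigcap_ia_{n,i}^\perp$ and has codimension at most $m+l-1$. Moreover,*

$$0\in\sum_i\lambda_i\,\partial G_i(\bar x). \tag{14}$$

*Proof.* Use case (b) of Section 3. Apply Theorem 4.1 with $\varepsilon=1/(4n)$ and with $\mathcal O$ the open positive orthant. The first $m+k$ components of $\nu$ are nonnegative, and hence so are those of the multiplier. Divide by the norm of the multiplier, which exceeds $1/2$, and pass to a subsequence. Finally, $p_n\in\sum_i\lambda_{n,i}\partial G_i(x_n)$. The Clarke gradients are locally bounded and have norm-weak closed graphs, so (14) follows. ∎

Thus $\lambda$ is a multiplier of the kind in [1, Corollary 4.3]. Any regularity condition that forces the objective multiplier in (14) to be nonzero has the same effect here.

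The next example shows that an approximate formulation is necessary.

**Example 4.1** On $\mathbb R^2$ put $u(t_1,t_2)=t_2-|t_1|$ and $f=(u,-u-u^2)$. The origin is a local efficient solution for $C=\mathbb R^2_+$, with no constraints. For $z\in\mathbb R^2_+\setminus\{0\}$,

$$\langle z,f\rangle=(z_1-z_2)u-z_2u^2.$$

Suppose $(0,Q)$ belongs to its subjet at the origin. Restriction to the $t_2$-axis gives $z_1=z_2>0$. Testing in the directions $\pm h$ gives

$$\tfrac12\langle Qh,h\rangle\le-z_2(|h_1|+|h_2|)^2.$$

So $Q$ is negative definite, although the rule allows only codimension one. At the nearby points $(t,t)$, $t>0$, the same Lagrangian has gradient zero and a Hessian of rank one.

## 5 Sharpness of the growth condition

**Theorem 5.1** *There exist a map $f:\ell_2\to\mathbb R^2$ with*

$$|f(x)-f(x')|\le\mathrm{const}\cdot\kappa(\|x-x'\|)\qquad(x,x'\in\ell_2),$$

*an efficient point $\bar x$ of $f$ for the cone $\mathbb R^2_+$, and $\rho>0$, with the following property. Suppose that*

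$$\|x-\bar x\|<\rho,\qquad z_1+z_2=1,\qquad|z_1|+|z_2|\le2,\qquad(p,Q)\in J\langle z,f\rangle(x),\qquad\|p\|<1.$$

*Then, for every closed subspace $\Pi$ of finite codimension,*

$$\inf\{\langle Qh,h\rangle:\ h\in\Pi,\ \|h\|=1\}\le-1.$$

For this unconstrained problem the conclusion of Theorem 4.1 fails whenever $\varepsilon\le\min\{\rho,1/10\}$. Indeed, (i) would give $\lambda_1+\lambda_2>3/4$ and $|\lambda_1|+|\lambda_2|\le2(\lambda_1+\lambda_2)$. Division by $\lambda_1+\lambda_2$ would then contradict (iii).

The construction uses

$$\varphi(t)=\min\{1,\kappa^{-1}(t)^2\}.$$

This function is nondecreasing and 2-Lipschitz, and $\varphi(t)\le t^2$. Near $0$ it is equivalent to $t^2/\log\log(1/t)$, which Taylor [17] identified as the exact variation function of Brownian motion.

Let $W$ be a standard Brownian motion. For an interval $I$, let $V_I$ be the supremum of $\sum\varphi(|W_t-W_{t'}|)$ over finite families of nonoverlapping intervals $[t',t]\subset I$. We include a proof of the form of Taylor's estimate that we need.

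**Lemma 5.1** *There is $M>0$ such that $\mathbb EV_{[0,\tau]}\le M(1+\mathbb E\tau)$ for every integrable stopping time $\tau$.*

*Proof.* Let $\omega$ be the oscillation of $W$ on $[0,2]$. Its tail is Gaussian, so for some $c_0$,

$$\sum_{n\ge0}\mathbb E\big[\omega^2;\ \omega>c_0\sqrt{\log(n+2)}\big]<\infty.$$

Put $b_n=c_02^{-n/2}\sqrt{\log(n+2)}$. The definition of $\kappa$ gives $\varphi(b_n)\le c_12^{-n}$ for a constant $c_1$.

An interval in $[0,1]$ with length in $(2^{-n-1},2^{-n}]$ lies in some $[j2^{-n},(j+2)2^{-n}]$ with $0\le j<2^n$. Each of these larger intervals contains at most four nonoverlapping intervals of that size, and the oscillation $\omega_{n,j}$ of $W$ on it has the law of $2^{-n/2}\omega$. Therefore

$$V_{[0,1]}\le2c_1+4\sum_{n,j}\omega_{n,j}^2\mathbf 1_{\{\omega_{n,j}>b_n\}},$$

and $M=1+\mathbb EV_{[0,1]}$ is finite. Since $\varphi\le1$,

$$V_{[0,\tau]}\le\sum_{i\ge0}\mathbf 1_{\{\tau>i\}}\big(V_{[i,i+1]}+1\big).$$

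The event $\{\tau>i\}$ is independent of $V_{[i,i+1]}$. Taking expectations proves the lemma. ∎

Let $\mathcal T$ be the countable set of finite words, including the empty word, whose letters are nonzero rational numbers. Juxtaposition denotes concatenation. A *block* is a set of consecutive letters. For a word $w$, define:

- $s(w)$, the sum of its letters;
- $\operatorname{osc}(w)$, the largest absolute value of a block sum;
- $T(w)$, the maximum of $\sum\varphi(|\text{block sum}|)$ over families of disjoint blocks.

All three vanish on the empty word. We have $\varphi(\operatorname{osc}(w))\le T(w)$, and

$$T(w)+T(v)\le T(wv)\le T(w)+T(v)+1, \tag{15}$$

$$|T(wuv)-T(wv)|\le T(u)+4\operatorname{osc}(u). \tag{16}$$

For (15), note that at most one block crosses the junction. For (16), delete $u$ from a family of blocks of $wuv$. The blocks inside $u$ contribute at most $T(u)$. At most two other block sums change, each by at most $\operatorname{osc}(u)$. Conversely, inserting $u$ changes at most one block sum.

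The next function is defined by a supremum over martingales, following Burkholder's method [18].

**Lemma 5.2** *There is $\chi:\mathcal T\to[0,M+1]$ such that*

$$|\chi(wu)-\chi(w)|\le2T(u)+8\operatorname{osc}(u). \tag{17}$$

*Moreover, let $w\in\mathcal T$, $\zeta\in\mathbb R$ and a rational $\sigma>0$ be given. For one of the two words $w'$ obtained by appending $\pm\sigma$ to $w$,*

$$(\chi-Ms^2+\zeta s)(w')\le(\chi-Ms^2+\zeta s)(w)-\big(T(w')-T(w)\big). \tag{18}$$

*Proof.* Let $\mathcal M$ be the smallest class of random words that contains the empty word and is closed under the following operation. Given $v_+,v_-\in\mathcal M$ and a rational $\sigma>0$, toss an independent fair coin, and output either the letter $\sigma$ followed by $v_+$ or the letter $-\sigma$ followed by $v_-$.

Every $v\in\mathcal M$ satisfies $\mathbb Es(v)=0$. It can be realized as the sequence of increments of $W$ between successive exit times from symmetric intervals. The final time $\tau$ satisfies $\mathbb E\tau=\mathbb E[s(v)^2]$. Lemma 5.1 gives

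$$\mathbb ET(v)\le M\big(1+\mathbb E[s(v)^2]\big).$$

Define

$$\chi(w)=\sup_{v\in\mathcal M}\mathbb E\big[T(wv)-T(w)-Ms(v)^2\big].$$

The empty word gives $\chi\ge0$, and (15) gives $\chi\le M+1$. Applying (16) twice gives (17).

Let $w_\pm$ be obtained by appending $\pm\sigma$ to $w$. Restricting the supremum to words with first letter $\pm\sigma$, we obtain

$$\chi(w)\ge\frac12\sum_\pm\big[\chi(w_\pm)+T(w_\pm)-T(w)\big]-M\sigma^2.$$

This is the average of the two inequalities (18), so one of them holds. ∎

*Proof of Theorem 5.1.*

**Step 1. Embedding the words.** Let $X=\ell_2(\mathcal T)$, with orthonormal basis $(e_w)$. For a nonempty word $w$ with last letter $\sigma$, let $w^-$ be $w$ without that letter, and put $t(w)=T(w)-T(w^-)$. By (15) and (16),

$$0<\varphi(|\sigma|)\le t(w)\le\varphi(|\sigma|)+4|\sigma|. \tag{19}$$

Let $E$ consist of all vectors

$$x=\sum_u\pm\sqrt{t(u)}\,e_u,$$

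where $u$ runs over the nonempty prefixes of some word $w$ and the signs are arbitrary. The vector $x$ determines $w$, so $s$ and $\chi$ may be regarded as functions on $E$.

Let $x,x'\in E$ with $r=\|x-x'\|<1$. Write their words as $wu$ and $wu'$, where $w$ is the longest common prefix. By (15),

$$r^2\ge T(wu)+T(wu')-2T(w)\ge T(u)+T(u').$$

Hence $\operatorname{osc}(u),\operatorname{osc}(u')\le\kappa(r)$. Together with (17), this gives

$$|s(x)-s(x')|\le2\kappa(r),\qquad|\chi(x)-\chi(x')|\le18\kappa(r).$$

Both functions extend, with these estimates, to the closure $\bar E$.

**Step 2. The objectives.** Since $\chi$ is bounded, Lemma 2.1 on a large ball gives $q$ such that

$$\chi_1(x)=\chi(x)+\tfrac12\|x\|^2-\langle q,x\rangle$$

has a local minimum on $\bar E$ at some point $\bar x$. Put $\tilde s=s-s(\bar x)$, and define on $\bar E$

$$f_1=\chi_1-\chi_1(\bar x)-M\tilde s^2+\tilde s,\qquad f_2=\chi_1-\chi_1(\bar x)-M\tilde s^2-\tilde s.$$

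Choose $\rho<1/2$ so small that $\max\{f_1,f_2\}\ge|\tilde s|/2$ on $S=\bar E\cap\bar B(\bar x,\rho)$. If $x\in S$ and $f(x)\le0=f(\bar x)$, then $\tilde s(x)=0$, and hence $f(x)=0$.

On $S$, both $f_i$ have modulus of continuity $C_0\kappa$ for some $C_0$. Put $\delta(x)=\operatorname{dist}(x,S)$, and extend them to $X$ by

$$\hat f_i(x)=\inf_{x'\in S}\big[f_i(x')+C_0\kappa(\|x-x'\|)\big],\qquad f_i(x)=\hat f_i(x)+(2C_0+1)\kappa(\delta(x)).$$

The function $\kappa$ is subadditive. So $\hat f_i$ extends $f_i|_S$ with modulus $C_0\kappa$, and $f$ has the required modulus. Outside $S$ we have $\max_i\hat f_i\ge-C_0\kappa(\delta)$, and therefore $\max_if_i>0$. Thus $\bar x$ is efficient.

Now let $x,z,p,Q$ be as in the theorem, and put $\mathcal L=\langle z,f\rangle$.

**Step 3. The point $x$ lies in $S$.** Suppose $\delta_0=\delta(x)>0$. For small $r>0$ choose $h_r$ with $\|h_r\|=r$ and $\delta(x+h_r)\le\delta_0-r+r^2$. Concavity of $\kappa$ gives

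$$|\Delta_x\hat f_i(h_r)|\le C_0\kappa'(\delta_0-r)\,r.$$

Since $z_1+z_2=1$ and $|z_1|+|z_2|\le2$,

$$\Delta_x\mathcal L(h_r)\le-\kappa'(\delta_0)r+o(r)\le-r+o(r).$$

This contradicts $\|p\|<1$.

**Step 4. Negative directions.** On $S$ we have, for some $\zeta\in\mathbb R$,

$$\mathcal L=\chi-Ms^2+\zeta s+\tfrac12\|\cdot\|^2-\langle q,\cdot\rangle+\mathrm{const}.$$

Choose $x_k\in E$ with

$$\|x_k-x\|+|\mathcal L(x_k)-\mathcal L(x)|\le\varphi(1/k)/k.$$

Apply (18) to the word of $x_k$ with $\sigma=1/k$. Call the resulting word $w_k$, and put $h_k=\sqrt{t(w_k)}\,e_{w_k}$. By (19), $h_k\to0$, and the two errors in the last display are $o(\|h_k\|^2)$.

For large $k$, the points $x_k$ and $x_k\pm h_k$ lie in $E\cap S$. Both points $x_k\pm h_k$ have the word $w_k$, so (18) yields

$$\mathcal L(x_k+h_k)+\mathcal L(x_k-h_k)-2\mathcal L(x_k)\le-2\|h_k\|^2+\|h_k\|^2=-\|h_k\|^2.$$

Since $(p,Q)\in J\mathcal L(x)$, the left side is at least $\langle Qh_k,h_k\rangle+o(\|h_k\|^2)$. Therefore

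$$\limsup_k\,\langle Qe_{w_k},e_{w_k}\rangle\le-1.$$

The words $w_k$ have distinct last letters, so $e_{w_k}\to0$ weakly. If $\Pi$ is closed and has finite codimension, the projections of $e_{w_k}$ onto $\Pi^\perp$ tend to $0$ in norm. Their normalized projections onto $\Pi$ give the asserted inequality. ∎
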